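# Pessimism as a Convex Program: Horizon-Free and Second-Order Offline RL from Likelihood Fitting and Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimistic planning over a maximum-likelihood version space has horizon-free and second-order guarantees in offline Reinforcement Learning (RL). However, it requires solving a non-rectangular robust Markov Decision Process (MDP), which is NP-hard in general. We obtain the same guarantees, for every finite model class, from polynomially many calls to two routines. One is a likelihood fit in which simulated transitions receive negative weight. The other is entropy-regularized planning in a single MDP. The method rests on the convexity of a policy's value in the logarithm of the transition kernel: we average models geometrically and treat the lost probability mass as termination. This gives a convex relaxation of robust planning whose error is quadratic in the Hellinger radius of the uncertainty set, with no horizon factor. Finding a Markov policy that improves on this error by more than a constant factor is NP-hard. We also reduce long-horizon pessimism to one-step pessimism on finite state spaces, and we show that ordinary maximum likelihood suffices when interaction is allowed.

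## 1 Introduction

Model-based RL is built from two operations: fitting a model to transitions, and planning in the fitted model. Offline learning needs a third, because a planner will exploit errors that the data cannot reveal. The CPPO algorithm of Uehara and Sun (2021) supplies it by solving

$$\max_\pi\ \min_{P\in U}\ V_P^\pi, \tag{1}$$

where $U$ contains the models of nearly maximal likelihood.

Wang, Zhou, Lui and Sun (2024) proved that, given $K$ trajectories and a finite class $\mathcal P$, the solution of (1) competes with any policy $\pi^*$ up to

$$O\Big(\sqrt{C^{\pi^*}\mathrm{Var}_{\pi^*}\log(|\mathcal P|/\delta)/K}+C^{\pi^*}\log(|\mathcal P|/\delta)/K\Big). \tag{2}$$

Here $C^{\pi^*}$ measures how well the data cover $\pi^*$, and $\mathrm{Var}_{\pi^*}$ is the variance of its return. The horizon does not appear, so the bound looks like one for contextual bandits. They left computation open.

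The difficulty is the minimum in (1). It ranges over a non-convex set that couples all states, and its objective involves products of up to $H$ transition probabilities. Even for a polytope $U$ and a fixed policy, it is strongly NP-hard (Wiesemann et al., 2013). Minimizing separately at each state restores dynamic programming, but can be far too pessimistic (Example 1). Our main finding is the following.

> *Long-horizon pessimism reduces to supervised learning on single transitions and planning in a single model, at no statistical cost beyond universal constants.*

The contributions are as follows.

1. **Offline RL.** For every finite class, we attain (2) with polynomially many likelihood fits and planning calls. Their number does not depend on the size of the state space (Theorem 1).
2. **Robust planning.** Uncertainty of Hellinger radius $\rho$ can move values by order $\rho$. We solve (1) up to $O(\rho^2)$, which is the best order for efficiently computed Markov policies unless P = NP. On finite state spaces, linear minimization over $U$ suffices, at the cost of a logarithm of the number of models or vertices (Theorem 2 and Proposition 1).
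3. **Hybrid RL.** With polynomially many online episodes, the same algorithm needs only ordinary Maximum Likelihood Estimation (MLE) on real data. No structural assumption on the class is required (Theorem 3).

## 2 Related Work

**Model-based offline RL.** The statistical guarantees closest to ours are those of Uehara and Sun (2021) and Wang, Zhou, Lui and Sun (2024), which assume that (1) can be solved. MoMA (Hong et al., 2024) replaces the outer maximum by mirror ascent. Its analysis assumes an oracle for the inner minimum, and its bound is polynomial in the effective horizon. RAMBO (Rigter et al., 2022) and ARMOR (Bhardwaj et al., 2023) train one adversarial model by gradient steps, while their guarantees concern exact solutions. Our fitting objective resembles RAMBO's model update. Terminating where an ensemble disagrees is an idea of MOReL (Kidambi et al., 2020).

**Oracle-efficient pessimism.** Wang, Krishnamurthy and Slivkins (2023) treat contextual bandits. Di et al. (2023) treat nonlinear value classes under uniform coverage. For classification under covariate shift, Goldwasser et al. (2020) repeatedly seek hypotheses that agree on training data and disagree on test data, as our search step does. Kalai and Kanade (2021) show that this classification task, for conjunctions, is as hard as learning DNF. That suggests pessimism needs more than ordinary fitting.

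**Robust MDPs and convexity.** For non-rectangular sets, Li et al. (2023) give an exponential-time global method. They also give a Frank–Wolfe method whose error depends on the degree of non-rectangularity and on a distribution mismatch coefficient. Grand-Clément and Petrik (2022) give convex formulations for rectangular sets.

Several of our ingredients are known in other roles. Convexity in log-probabilities underlies geometric programming for parametric MDPs (Cubuktepe et al., 2017). Reward-weighted log-likelihood bounds go back to Dayan and Hinton (1997). Geometric averages of kernels arise in variational Bayesian RL (Furmston and Barber, 2010). Our optimizer combines Frank and Wolfe (1956) with smoothing (Nesterov, 2005). What is new here is a relaxation of an arbitrary version space that is pessimistic, accurate to second order, and searchable with a per-transition loss.

**Hybrid RL.** Ross and Bagnell (2012) require a no-regret model learner, which batch MLE need not be. Zhou et al. (2024) give a model-free counterpart of Theorem 3 under Bellman completeness.

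## 3 Preliminaries

**Markov Decision Processes.** An MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, a horizon $H$, an initial state $s_0$, a known reward $r\ge0$, and a time-homogeneous kernel. We identify kernels with their densities. Write $x=(s,a)$, $z=(s,a,s')$ and $(Pf)(x)=\mathbb E_{s'\sim P(x)}f(x,s')$.

Policies may be randomized and history-dependent unless they are called Markov. Expectation and value under $\pi$ and $P$ are denoted by $\mathbb E^{\pi,P}$ and $V_P^\pi$. Under the true kernel $P^\star$, the return has mean $V^\pi$ and variance $\mathrm{Var}_\pi$.

**Assumptions.** The class $\mathcal P$ is finite and contains $P^\star$. In every model considered, the total reward over $H$ steps is at most 1 almost surely, from every state and under every policy. Relative to Wang, Zhou, Lui and Sun (2024), we add that $r\ge0$ and that $\mathcal A$ is finite.

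**Offline RL.** The dataset $\mathcal D$ contains the $KH$ transitions of $K$ trajectories, with actions chosen by any adaptive rule. Define

$$\mathcal L(P)=\sum_{(x,s')\in\mathcal D}\log P(s'|x),\qquad \widehat P\in\arg\max_{P\in\mathcal P}\mathcal L(P),$$

$$\Delta(P)=\mathcal L(\widehat P)-\mathcal L(P),\qquad \beta=2\log(|\mathcal P|/\delta).$$

**Distances and coverage.** Let $\mathbb H^2(p,q)=1-\int\sqrt{pq}$ be the squared Hellinger distance. If $q$ has mass below one, its missing mass is placed on an extra terminal state. We often use $\mathbb H^2(p,q)\le2\mathbb H^2(p,p')+2\mathbb H^2(p',q)$. Set

$$D^\pi_{P^\circ}(P)=\mathbb E^{\pi,P^\circ}\sum_{h<H}\mathbb H^2\big(P^\circ(x_h),P(x_h)\big),\qquad \mathcal E(P)=\sum_{(x,s')\in\mathcal D}\mathbb H^2\big(P^\star(x),P(x)\big).$$

The coverage coefficient $C^\pi$ is the least $C$ such that $D^\pi_{P^\star}(P)\le C\,\mathcal E(P)/K$ for all $P\in\mathcal P$. It is at most the data-dependent coefficient of Wang, Zhou, Lui and Sun (2024), who require this inequality at each step separately.

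**Lemma 1.** For every $\pi$ and $P\in\mathcal P$, with $D=D^\pi_{P^\star}(P)$,

$$|V_P^\pi-V^\pi|\le8\sqrt{\mathrm{Var}_\pi D}+16D.$$

Bounds of this kind are known; see Foster, Block and Misra (2024). Appendix C gives a proof.

## 4 Offline Setting

We describe each model by how it reweights $\widehat P$. A *tilt* is a bounded function $\psi$ on transitions, and $Q_\psi=\widehat Pe^\psi$ is the reweighted kernel.

**Definition 1 (Safe tilts and ensembles).** A tilt $\psi$ is *safe for $P$* if $Q_\psi W\le PW$ pointwise for every $W:\mathcal S\to[1,2]$. An *ensemble* is a finite convex combination $\psi=\sum_j\alpha_j\psi_j$ in which each $\psi_j$ is safe for a model $P_j$.

Our basic tilts are clipped log-likelihood ratios with a correction:

$$\phi_P=\mathrm{clip}_{[-2,2]}\log(P/\widehat P),\qquad \psi_P(x,s')=\phi_P(x,s')+(\widehat P\phi_P)(x).$$

Lemma 2 shows that $\psi_P$ is safe for $P$.

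For an ensemble, $Q_\psi$ is a geometric mean of the kernels $Q_{\psi_j}$, so its mass is at most one. Let $\mathcal M_\psi$ be the MDP that follows $Q_\psi$, terminates with the missing probability, and pays a bonus of 1 on reaching step $H$.

For a Markov policy, put $c_h=r(x_h)+\tau\,\mathrm{Ent}(\pi_h(\cdot|s_h))$ for $h<H$, and $c_H=1$. Here $\mathrm{Ent}$ is Shannon entropy. For any tilt define

$$J(\pi,\psi)=\mathbb E^{\pi,\widehat P}\sum_{h=0}^{H}c_h\exp\Big(\sum_{j<h}\psi(z_j)\Big),\qquad \Phi(\psi)=\max_{\pi\text{ Markov}}J(\pi,\psi).$$

For an ensemble, $J$ is the entropy-regularized value in $\mathcal M_\psi$. We write $J_0$ for the version with $\tau=0$, which is defined for all policies.

Since $c_h\ge0$, both $J(\pi,\cdot)$ and $\Phi$ are **convex**. In particular, $e^y\ge1+y$ gives, for an ensemble $\psi$ and any bounded $u$,

$$J(\pi,\psi+u)\ge J(\pi,\psi)+g(u),\qquad g(u):=\mathbb E^{\pi,\mathcal M_\psi}\sum_h w_h\,u(z_h). \tag{3}$$

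The sum runs over completed transitions, and $w_h$ is the sum of the $c_j$ with $j>h$ collected in the episode.

**Definition 2 (Oracles).**

- $\mathsf{Fit}$ takes transitions $z_i$ with weights $v_i\ge0$. It returns a maximizer over $\mathcal P$ of $\mathcal L(P)-\sum_i v_i\phi_P(z_i)$.
- $\mathsf{Plan}(\psi)$ returns a Markov policy with $J(\pi,\psi)\ge\Phi(\psi)-\xi$, and lets us simulate it in $\mathcal M_\psi$.

Thus $\mathsf{Fit}$ is an unconstrained empirical risk minimization over single transitions. On finite spaces, $\mathsf{Plan}$ is soft value iteration.

Fix $\varepsilon\in(0,1)$. Let $B$ bound the tilts in absolute value, so $B=4$ except in Theorem 2(b). The parameters are

$$\tau=\frac{\varepsilon}{H(1+\log|\mathcal A|)},\quad L=\frac{10^4H^3B^2}{\tau},\quad \eta=\frac{\varepsilon}{3L},\quad \xi=\frac{\eta\varepsilon}{3},$$

$$T=\lfloor3/\xi\rfloor+1,\qquad N=\big\lceil288H^2\varepsilon^{-2}\log(2T|\mathcal P|/\delta)\big\rceil.$$

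> **Algorithm 1: Geometric Ensemble Pessimism**
>
> Initialize $\psi=\psi_{\widehat P}=0$ and repeat:
>
> 1. Compute $\pi=\mathsf{Plan}(\psi)$.
> 2. Simulate $N$ episodes of $\pi$ in $\mathcal M_\psi$. Record each completed transition $z_h$, and also a copy whose next state is redrawn from $\widehat P(x_h)$. Give both the weight $w_h/N$.
> 3. From the records $(z_i,v_i)$, set $\hat g(\psi_P)=\sum_i v_i\phi_P(z_i)$. Extend $\hat g$ linearly to mixtures.
> 4. Obtain an ensemble $\psi'$ from the search step.
> 5. If $\hat g(\psi')\ge\hat g(\psi)-3\varepsilon$, output $\hat\pi=\pi$. Otherwise set $\psi\leftarrow(1-\eta)\psi+\eta\psi'$.

**The offline search step.** For $\lambda>0$, one call to $\mathsf{Fit}$ finds a minimizer $P_\lambda$ of $\hat g(\psi_P)+\lambda\Delta(P)$. If $\Delta(P_{\varepsilon/\beta})\le\beta$, return that model's tilt. Otherwise bisect $[\varepsilon/\beta,12H/\beta]$ to find $\lambda_-<\lambda_+$ with

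$$\lambda_+-\lambda_-\le\varepsilon/\beta,\qquad \Delta(P_{\lambda_-})>\beta\ge\Delta(P_{\lambda_+}).$$

Return the mixture of these two models' tilts for which the average of $\Delta$ equals $\beta$.

**Theorem 1 (Main theorem for the offline setting).** With probability at least $1-2\delta$, Algorithm 1 stops within $T=O(H^4\log(2|\mathcal A|)/\varepsilon^3)$ rounds. Each round uses one call to $\mathsf{Plan}$ and $O(\log(2H/\varepsilon))$ calls to $\mathsf{Fit}$. The output is a Markov policy that satisfies, simultaneously for all policies $\pi^*$ with finite coverage,

$$V^{\pi^*}-V^{\hat\pi}\le8\sqrt{\frac{C^{\pi^*}\mathrm{Var}_{\pi^*}\,\beta}{K}}+\frac{3000\,C^{\pi^*}\beta}{K}+10\varepsilon.$$

Taking $\varepsilon=1/K$ recovers (2) whenever $C^{\pi^*}\beta\ge1$. The error contains no factor of $H$ or $\log H$. The algorithm needs no knowledge of the coverage or the variance.

**Corollary 1 (Deterministic transitions).** If $P^\star$ and $\pi^*$ are deterministic, then $\mathrm{Var}_{\pi^*}=0$, so the gap is $O(C^{\pi^*}\beta/K+\varepsilon)$.

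### 4.1 Proof Sketch of Theorem 1

The algorithm runs Frank–Wolfe on $\Phi$, which is smooth because of the entropy term. By (3), the linearized objective is a weighted sum of clipped log-likelihood ratios. This is why $\mathsf{Fit}$ can find descent directions.

When the algorithm stops, the direction towards $\psi_{P^\star}$ offers almost no descent. Safety and convexity then give

$$1+V^{\hat\pi}\ \ge\ J_0(\hat\pi,\psi_{P^\star})\ \ge\ \Phi(\psi)-O(\varepsilon)\ \ge\ J_0(\pi^*,\psi)-O(\varepsilon).$$

It remains to show that the ensemble does not undervalue $\pi^*$. A geometric mean lies below the arithmetic mean. From this we deduce that $J_0(\pi^*,\psi)-1$ is at least the members' average value, minus three times the termination probability. That probability is bounded by *squared* Hellinger distances along $\pi^*$, so it contributes only to the $1/K$ term. Lemma 1 handles the average value. Appendix D has the full proof.

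## 5 Robust Setting

The same algorithm approximates the max–min problem (1) itself. Let $U$ be a set of models, and let $\widehat P$ now be any member of it. The squared radius of $U$ along a policy is

$$\rho^2(\pi)=\inf_{P^\circ}\ \sup_{P\in U}D^\pi_{P^\circ}(P),$$

where the infimum is over all kernels.

**Theorem 2 (Robust planning up to second order).** In each case below, with probability at least $1-\delta$, one can compute a Markov policy satisfying

$$\min_{P\in U}V_P^{\hat\pi}\ \ge\ \sup_\pi\Big\{\min_{P\in U}V_P^\pi-M\rho^2(\pi)\Big\}-10\varepsilon.$$

**(a)** Suppose $U$ is finite and $\sum_i v_i\phi_P(z_i)$ can be minimized over $U$. Then $M=4000$, using at most $T$ such minimizations and $T$ calls to $\mathsf{Plan}$.

**(b)** Suppose $\mathcal S$ is finite and $U$ is a finite set $\mathcal V$ or its convex hull. Suppose also that, for any $c\ge0$, an oracle returns

$$\mathsf{Lin}(c)\in\arg\min_{P\in\mathcal V}\sum_{x,s'}c(x,s')P(s'|x).$$

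Then $M=O(\log(2|\mathcal V|))$. The numbers of oracle calls and of real arithmetic operations, including elementary functions, are polynomial in $|\mathcal S|,|\mathcal A|,H,1/\varepsilon$ and $\log(|\mathcal V|/\delta)$.

For a $q$-dimensional polytope with $n$ facets, $\mathsf{Lin}$ is a linear program and $M=O(q\log n)$. So part (b) covers the polyhedral sets for which exact robust evaluation is NP-hard.

The oracle $\mathsf{Lin}$ is also the inner minimum of (1) for a *one-step* problem. Part (b) therefore gives a computational form of the comparison between RL and contextual bandits.

**Corollary 2 (One-step pessimism suffices).** Let $\mathcal S$ be finite, and suppose $\mathsf{Lin}$ is available for the version space $\{P\in\mathcal P:\Delta(P)\le\beta\}$. With probability at least $1-2\delta$, for all $\pi^*$ with finite coverage,

$$V^{\pi^*}-V^{\hat\pi}\le8\sqrt{C^{\pi^*}\mathrm{Var}_{\pi^*}\beta/K}+O\big(C^{\pi^*}\beta\log(2|\mathcal P|)/K\big)+10\varepsilon.$$

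The quadratic error is unavoidable even when $U$ has two elements, so that the search step is trivial.

**Proposition 1 (Tightness).** Fix a rational $\theta\in(0,1)$. The input is two explicit models with $H=4$ and $\rho^2(\pi)\le2\theta^2$ for all $\pi$. It is NP-hard to find a Markov policy whose worst-case value is within $\theta^2/70$ of the best among Markov policies.

**Example 1 (Statewise pessimism).** One action earns $1/2$. Another leads to one of $n$ equally likely states. Under $\widehat P$ all these states lead to reward 1, and $P_j$ differs only in that state $j$ leads to reward 0. The second action has worst-case value $1-1/n$ and $\rho^2\le1/n$, so Theorem 2(a) guarantees $1-O(1/n+\varepsilon)$. Minimizing separately at each state values that action at zero, and earns only $1/2$.

## 6 Hybrid Setting

Suppose the learner has $\mathcal D$ and can also act in the true MDP. Real trajectories can then supply the descent directions. Put $\beta'=2\log(T|\mathcal P|/\delta)$ and $m=\lceil2\beta'/\varepsilon^2\rceil$.

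**The hybrid search step.** In round $t$, run the current policy for $m$ real episodes, and let $\mathcal L_t$ be their log-likelihood. Return $\psi_{P_t}$, where $P_t$ maximizes $\mathcal L+(\beta/\beta')\mathcal L_t$ over $\mathcal P$.

**Theorem 3 (Ordinary MLE suffices with interaction).** With probability at least $1-3\delta$, this version of Algorithm 1 uses at most $Tm$ online episodes and satisfies the bound of Theorem 1 with $11\varepsilon$ in place of $10\varepsilon$.

Every fit here uses real data with positive weights. The offline sample complexity remains horizon-free, while the number of online episodes is polynomial in $H$.

## 7 Conclusion

Geometric averaging turns pessimistic planning into a convex problem, and the error it introduces is only of second order. As a result, the horizon-free and second-order guarantee of CPPO can be reached through a per-transition loss and a single-model planner.

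The results have limits. First, $\mathsf{Fit}$ may be hard for classes in which ordinary MLE is easy, and $\mathsf{Plan}$ must handle reweighted models outside $\mathcal P$. Second, the iteration count is a large polynomial that we have not optimized. Finally, the argument does not cover purely online exploration, where optimism would require maximizing a convex function.

## A Summary of the Appendix

Appendix B analyzes ensembles and the main loop. Appendix C proves the known statistical facts that we use. Appendices D, E and F treat the offline, robust and hybrid settings.

## B Analysis of Geometric Ensembles

**Lemma 2 (Basic tilts).** For every kernel $P$, the tilt $\psi_P$ is safe for $P$ and $|\psi_P|\le4$. Moreover, pointwise in $x$,

$$0\le-\widehat P\phi_P\le10\,\mathbb H^2(\widehat P,P).$$

*Proof.* Fix $x$. Let $\ell=P/\widehat P$ and $t=\sqrt\ell$. We claim that

$$-2(1-t)-4(1-t)^2\ \le\ \phi_P\ \le\ \ell-1-\mathbf 1\{\ell<e^{-2}\}. \tag{4}$$

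The upper bound follows from $\log\ell\le\ell-1$ when $\ell\ge e^{-2}$, and from $\phi_P=-2$ otherwise. For the lower bound there are three cases.

- If $t\le1/2$, the left side is at most $-2$.
- If $t\ge e$, the left side is negative and $\phi_P=2$.
- Otherwise, $-\phi_P=2\log(1/t)\le2(1-t)+2(1-t)^2/t$, and $t\ge1/2$.

Under $\widehat P(x)$ we have $\mathbb E\ell\le1$, $\mathbb E(1-t)=\mathbb H^2$ and $\mathbb E(1-t)^2\le2\mathbb H^2$. Put $k=-\widehat P\phi_P$ and $q=\widehat P(\ell<e^{-2})$. Integrating (4) gives $q\le k\le10\mathbb H^2$.

Finally, $e^{\phi_P}\le\ell+e^{-2}\mathbf 1\{\ell<e^{-2}\}$. So for $W$ with values in $[1,2]$,

$$\widehat P(e^{\phi_P}W)\le PW+q\le e^kPW.$$

Multiplying by $e^{-k}$ proves safety. The bound $|\psi_P|\le4$ follows from clipping. ∎

**Lemma 3 (Value bounds).**

(a) If $\psi$ is safe for $P$ and $\pi$ is Markov, then $J_0(\pi,\psi)\le1+V_P^\pi$.

(b) For every ensemble $\psi=\sum_j\alpha_j\psi_j$, policy $\pi$ and kernel $P^\circ$, writing $D=D^\pi_{P^\circ}$,

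$$J_0(\pi,\psi)\ge1+\sum_j\alpha_jV^\pi_{P_j}-96D(\widehat P)-48\,\mathbb E^{\pi,P^\circ}\sum_{h<H}(-\widehat P\psi)(x_h).$$

In particular, if $\psi=\sum_P\alpha_P\psi_P$, then

$$J_0(\pi,\psi)\ge1+\sum_P\alpha_P\big(V_P^\pi-1920D(P)\big)-2016D(\widehat P). \tag{5}$$

*Proof.* (a) Let $W_h$ and $V_h$ be the unregularized values of $\pi$ from step $h$, in $\mathcal M_\psi$ and under $P$ respectively. At step $H$ we have $W_H=1+V_H$. If $W_{h+1}\le1+V_{h+1}$, then safety gives

$$Q_\psi W_{h+1}\le Q_\psi(1+V_{h+1})\le1+PV_{h+1},$$

because $1+V_{h+1}\in[1,2]$. Adding the reward and averaging over actions completes the induction.

(b) For a function $F$ of a complete trajectory, write

$$Q_\psi[F]=\mathbb E^{\pi,\widehat P}\big[Fe^{\sum_{h<H}\psi(z_h)}\big].$$

If $F\in[1,2]$, its expectation under $P_j$, continuing from any history, is also in $[1,2]$. Backward induction with safety therefore gives $Q_{\psi_j}[F]\le\mathbb E^{\pi,P_j}F$. By convexity of the exponential, $Q_\psi[F]\le\sum_j\alpha_j\mathbb E^{\pi,P_j}F$.

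Let $R$ be the total reward capped at 1, and let $p=Q_\psi[1]$ be the survival probability. Discarding the rewards of terminated episodes gives

$$J_0(\pi,\psi)\ge Q_\psi[1+R]=3p-Q_\psi[2-R]\ge1+\sum_j\alpha_jV^\pi_{P_j}-3(1-p).$$

Apply Lemma 6 to $Q_\psi$. Its variable $Z$ satisfies $\mathbb EZ^2\le p$. Hence

$$1-p\le2(1-\sqrt p)\le2(1-\mathbb EZ)\le16D(Q_\psi).$$

Also $\mathbb H^2(\widehat P,Q_\psi)=1-\widehat Pe^{\psi/2}\le-\widehat P\psi/2$, so

$$\mathbb H^2(P^\circ,Q_\psi)\le2\mathbb H^2(P^\circ,\widehat P)-\widehat P\psi.$$

This proves (b). For (5), Lemma 2 gives

$$-\widehat P\psi_P\le20\mathbb H^2(\widehat P,P)\le40\mathbb H^2(P^\circ,P)+40\mathbb H^2(P^\circ,\widehat P).\qquad∎$$

**Lemma 4 (Descent).** Let $\psi,\psi'$ be ensembles bounded by $B\ge1$. Put $u=\psi'-\psi$, and let $g$ be as in (3) for $\pi=\mathsf{Plan}(\psi)$. Then

$$\Phi(\psi+\eta u)\le\Phi(\psi)+\eta g(u)+L\eta^2+\xi.$$

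*Proof.* Consider $|t|\le1/(2HB)$, a range that includes $\pm\eta$. We have $\Phi(\psi+tu)=W_0(s_0)$, where

$$W_H=1,\qquad q_h=r+Q_{\psi+tu}W_{h+1},\qquad W_h(s)=\tau\log\sum_ae^{q_h(s,a)/\tau}.$$

The kernel $Q_{\psi+tu}$ has mass at most $e^{1/H}$. Each path has at most $e$ times its weight at $t=0$, where the regularized return is at most 3. Thus $0\le W_h\le9$.

Differentiation in $t$ gives $W_h'=\mathbb Eq_h'$ and $W_h''=\mathbb Eq_h''+\mathrm{Var}(q_h')/\tau$, with moments taken under the softmax distribution. In supremum norm,

$$\|W_h'\|\le\|q_h'\|\le e^{1/H}\big(18B+\|W_{h+1}'\|\big),$$

so both norms are at most $50HB$. Consequently

$$\|W_h''\|\le2500H^2B^2/\tau+e^{1/H}\big(36B^2+200HB^2+\|W_{h+1}''\|\big),$$

which gives $\|W_0''\|\le L$. Therefore

$$\Phi(\psi+\eta u)+\Phi(\psi-\eta u)\le2\Phi(\psi)+L\eta^2.$$

By (3), $\Phi(\psi-\eta u)\ge J(\pi,\psi-\eta u)\ge\Phi(\psi)-\xi-\eta g(u)$. Subtracting proves the lemma. ∎

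**Lemma 5 (The main loop).** Suppose the search step returns ensembles bounded by $B$. Suppose also that $|\hat g-g|\le\varepsilon$ at $\psi$ and $\psi'$ in each of the first $T$ rounds. Then Algorithm 1 stops within $T$ rounds. If a model $P$ has a safe tilt $v$ with $g(v)\ge g(\psi')-3\varepsilon$ in the last round, then the final ensemble satisfies

$$1+V_P^{\hat\pi}\ge\sup_\pi J_0(\pi,\psi)-10\varepsilon.$$

*Proof.* In a round that does not stop, $g(\psi'-\psi)\le-\varepsilon$. By Lemma 4, $\Phi$ then falls by at least $\eta\varepsilon-L\eta^2-\xi=\xi$. Since $\Phi\in[0,3]$ on ensembles, there are at most $3/\xi$ such rounds.

In the last round $g(\psi')\ge g(\psi)-5\varepsilon$, so $g(v-\psi)\ge-8\varepsilon$. The entropy terms total at most $\varepsilon$. Lemma 3(a) and (3) now give

$$1+V_P^{\hat\pi}\ge J(\hat\pi,v)-\varepsilon\ge J(\hat\pi,\psi)-9\varepsilon\ge\Phi(\psi)-10\varepsilon.$$

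Markov policies are optimal in $\mathcal M_\psi$, so $\Phi(\psi)\ge\sup_\pi J_0(\pi,\psi)$. ∎

**Accuracy of the simulation.** Conditional on earlier rounds, $\hat g(\psi_P)$ is an average of $N$ independent variables in $[-12H,12H]$ with mean $g(\psi_P)$. Hoeffding's inequality and a union bound show that, with probability at least $1-\delta$,

$$|\hat g(\psi_P)-g(\psi_P)|\le\varepsilon\quad\text{for all }P\in\mathcal P\text{ in the first }T\text{ rounds}. \tag{6}$$

By linearity, the same bound holds for all mixtures.

## C Supporting Lemmas

The next lemma is the approximate subadditivity of squared Hellinger distance (Jayram, 2009; Foster, Han, Qian and Rakhlin, 2024).

**Lemma 6.** Let $P^\circ$ be a kernel and $Q$ a kernel of mass at most one. For any policy, the variable $Z=\prod_{h<H}\sqrt{(Q/P^\circ)(z_h)}$ satisfies

$$1-\mathbb E^{\pi,P^\circ}Z\le8D^\pi_{P^\circ}(Q).$$

*Proof.* Let $f(y)=4/(1+y)-2$. Then $f(1)=0$, and $f(y)\ge1-y$ for $y\ge0$.

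Condition on the history through $x_h$. Let $y$ be the product of the earlier factors, $Y$ the next factor, and $d=\mathbb H^2(P^\circ(x_h),Q(x_h))$. Then $\mathbb EY=1-d$ and $\mathbb EY^2\le1$, so $\mathbb E(Y-1)^2\le2d$. The identity

$$\frac1{1+yY}=\frac1{1+y}-\frac{y(Y-1)}{(1+y)^2}+\frac{y^2(Y-1)^2}{(1+y)^2(1+yY)}$$

gives $\mathbb Ef(yY)-f(y)\le4d(y+2y^2)/(1+y)^2\le8d$. Summing over $h$ yields $\mathbb Ef(Z)\le8D^\pi_{P^\circ}(Q)$. ∎

*Proof of Lemma 1.* Let $\mu$ and $\nu$ be the trajectory densities under $P^\star$ and $P$, and let $R$ be the return. Then

$$V_P^\pi-V^\pi=2\int(R-V^\pi)\sqrt\mu\,(\sqrt\nu-\sqrt\mu)+\int(R-V^\pi)(\sqrt\nu-\sqrt\mu)^2.$$

Lemma 6 gives $\int(\sqrt\nu-\sqrt\mu)^2\le16D$. Apply Cauchy–Schwarz to the first term and $|R-V^\pi|\le1$ to the second. ∎

**Lemma 7 (Likelihood bound; see Zhang, 2006).** With probability at least $1-\delta$, every $P\in\mathcal P$ satisfies

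$$2\mathcal E(P)\le\mathcal L(P^\star)-\mathcal L(P)+\beta.$$

On this event, $\Delta(P^\star)\le\beta$ and $\mathcal E(P)\le(\Delta(P)+\beta)/2$.

*Proof.* The running product over the data of $\sqrt{(P/P^\star)(z)}\,\exp\big(\mathbb H^2(P^\star(x),P(x))\big)$ is a nonnegative supermartingale, because $(1-d)e^d\le1$. Markov's inequality and a union bound give the first claim. Taking $P=\widehat P$ gives $\Delta(P^\star)\le\beta$. The last claim uses $\mathcal L(P^\star)\le\mathcal L(\widehat P)$. ∎

## D Detailed Proof for the Offline Setting

*Proof of Theorem 1.* Work on the intersection of (6) and the event of Lemma 7.

**The search step.** Since $\hat g(\psi_{\widehat P})=0$ and $|\hat g(\psi_P)|\le12H$, we have $\Delta(P_\lambda)\le12H/\lambda$. Thus the upper endpoint satisfies $\Delta(P_\lambda)\le\beta$. The bisection is well defined and takes $O(\log(2H/\varepsilon))$ calls.

Because $\Delta(P^\star)\le\beta$, optimality of $P_\lambda$ gives

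$$\hat g(\psi_{P_\lambda})\le\hat g(\psi_{P^\star})+\lambda\big(\beta-\Delta(P_\lambda)\big). \tag{7}$$

If one model is returned, the last term is at most $\varepsilon$. Otherwise, average (7) over $\lambda_\pm$ with the mixture weights $\alpha_\pm$. The average of $\beta-\Delta$ is zero, so the averaged last term equals

$$(\lambda_+-\lambda_-)\,\alpha_+\big(\beta-\Delta(P_{\lambda_+})\big)\le\varepsilon.$$

In both cases $\hat g(\psi')\le\hat g(\psi_{P^\star})+\varepsilon$. By (6), $g(\psi_{P^\star})\ge g(\psi')-3\varepsilon$.

**The guarantee.** Lemma 5 therefore applies to $P^\star$. Write the final ensemble as $\sum_P\alpha_P\psi_P$, and let $D=D^{\pi^*}_{P^\star}$. Combining Lemma 5 with (5) gives

$$V^{\hat\pi}\ge\sum_P\alpha_P\big(V_P^{\pi^*}-1920D(P)\big)-2016D(\widehat P)-10\varepsilon. \tag{8}$$

The initial ensemble and every search output have average $\Delta$ at most $\beta$, so the final ensemble does too. Lemma 7 and the definition of coverage give

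$$\sum_P\alpha_PD(P)\le C^{\pi^*}\beta/K,\qquad D(\widehat P)\le C^{\pi^*}\beta/(2K). \tag{9}$$

By Lemma 1 and Jensen's inequality,

$$\sum_P\alpha_PV_P^{\pi^*}\ge V^{\pi^*}-8\sqrt{C^{\pi^*}\mathrm{Var}_{\pi^*}\beta/K}-16C^{\pi^*}\beta/K.$$

Substituting into (8) proves the theorem, since $16+1920+1008\le3000$. ∎

## E Detailed Proofs for the Robust Setting

### E.1 Proof of Theorem 2(a)

Take $\mathcal P=U$, and let the search step minimize $\hat g(\psi_P)$ over $U$. On (6), Lemma 5 applies to every $P\in U$. Apply (5), and take the infimum over $P^\circ$. The constant is $1920+2016\le4000$. ∎

### E.2 Proof of Theorem 2(b)

We first use $\mathsf{Lin}$ to find a model that is far from $\widehat P$. Estimating a radius with random linear functionals is a classical idea (Brieden et al., 2001). Here the functionals are nonnegative, which lets us handle unbounded likelihood ratios. Write $\ell_P=P/\widehat P$.

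**Lemma 8 (Random probing).** Let $\nu$ be a distribution on state-action pairs. Put $d(P)=\mathbb E_\nu\mathbb H^2(\widehat P,P)$ and $d^*=\max_{P\in\mathcal V}d(P)$. There is a $\kappa=O(\log(2|\mathcal V|))$ with the following property. For $\zeta,\delta'\in(0,1)$, one can find $P_2\in\mathcal V$ such that

$$d^*\le\kappa\,d(P_2)+\zeta$$

with probability at least $1-\delta'$. The work and the number of calls to $\mathsf{Lin}$ are polynomial in $|\mathcal S|,|\mathcal A|,1/\zeta$ and $\log(|\mathcal V|/\delta')$.

*Proof.* A trial of size $n$ draws $z_1,\dots,z_n$ independently from $\nu\otimes\widehat P$. It then minimizes $\sum_i\ell_P(z_i)$ over $\mathcal V$ with one call to $\mathsf{Lin}$. We may assume $d^*>\zeta$, since otherwise any output works. Below, $c_1,c_2,c_3,p$ are positive universal constants, with $c_2\le1$ and $p\le1/e$.

*The farthest model has a large fluctuation.* Let $P^\dagger$ attain $d^*$. Put $X=\ell_{P^\dagger}(z)-1\ge-1$ and $\sigma=-\mathbb EX\ge0$. Then

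$$2d^*=\sigma+\mathbb E(\sqrt{1+X}-1)^2\le\sigma+\mathbb E\min(X^2,|X|).$$

Define $\chi(y)=e^{-y}-1+y$ and

$$F(\lambda)=\mathbb Ee^{-\lambda X}-1=\lambda\sigma+\mathbb E\chi(\lambda X).$$

On $[-2,\infty)$, the function $\chi(y)$ is within constant factors of $\min(y^2,|y|)$. So for $0<\lambda\le1$,

$$F(2\lambda)\le c_1F(\lambda),\qquad F(\lambda)\ge c_2\lambda^2d^*.$$

If $nd^*\ge2/c_2$, continuity gives a positive $\lambda\le\sqrt{2/(c_2nd^*)}$ with $F(\lambda)=2/n$. The variable $G=e^{-\lambda\sum_iX_i}$ then has $\mathbb EG\ge3$ and $\mathbb EG^2\le e^{2c_1}$. By the Paley–Zygmund inequality, $G\ge3/2$ with probability at least $2p$. On that event,

$$\sum_i\big(1-\ell_{P^\dagger}(z_i)\big)\ge c_3\sqrt{nd^*},\qquad c_3=\sqrt{c_2/2}\,\log(3/2).$$

*Nearby models have small fluctuations.* For any $P$, the variable $Y=1-\sqrt{\ell_P}$ is at most 1. Hence $\mathbb Ee^Y\le1+\mathbb EY+\mathbb EY^2\le1+3d(P)$. Also $1-\ell_P\le2Y$. Put $\Lambda=\log(|\mathcal V|/p)$. By Markov's inequality and a union bound, with probability at least $1-p$,

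$$\sum_i\big(1-\ell_P(z_i)\big)\le6n\,d(P)+2\Lambda\quad\text{for all }P\in\mathcal V.$$

*Combining the two.* Some power of two $n$ satisfies $4\Lambda\le c_3\sqrt{nd^*}\le8\Lambda$. This $n$ has $nd^*\ge2/c_2$ and $n\le64\Lambda^2/(c_3^2\zeta)$. With probability at least $p$, both events hold in a trial of this size. Its output $P$ then has $6n\,d(P)\ge2\Lambda$, so

$$d(P)\ge c_3^2d^*/(192\Lambda).$$

Run $\lceil p^{-1}\log(1/\delta')\rceil$ trials at each power of two up to $64\Lambda^2/(c_3^2\zeta)$. Return the output with the largest $d$, and take $\kappa=192\Lambda/c_3^2$. ∎

**Setup.** Choose $\widehat P\in\mathcal V$. Add to all models a zero-reward action that leads to an absorbing zero-reward state. Values and radii of the original policies do not change. Since $r\ge0$, we can replace this action in the output by any original action without lowering its value in any model.

Run Algorithm 1 with exact soft value iteration and with $\hat g=g$. All our tilts vanish on the added transitions, so the soft optimal values satisfy $1\le W_h\le3$. We can write $g(u)=\sum_{x,s'}\gamma(x,s')u(x,s')$, where

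$$\gamma(x,s')=\sum_{h<H}\Pr\nolimits^{\pi,\mathcal M_\psi}(x_h=x)\,Q_\psi(s'|x)\,W_{h+1}(s').$$

Dynamic programming computes $\gamma$. Its total mass is positive and at most $3H$. Let $\gamma(x)$ be its marginal.

Each ensemble below is an average of functions $\phi_P$ plus a function of $x$ alone. Its oscillation in $s'$ is therefore at most 4, and

$$\gamma(x,s')\le3e^4\,\gamma(x)\widehat P(s'|x)\le164\,\gamma(x)\widehat P(s'|x). \tag{10}$$

**The search step.** Put $b_P(x)=\mathbb H^2(\widehat P(x),P(x))$. One call to $\mathsf{Lin}$ finds $P_1$ minimizing $g(\ell_P)$ over $U$. The left side of (4) equals $\ell-1-5(1-\sqrt\ell)^2$. Thus (4), (10) and Lemma 2 give, for every $P\in U$,

$$g(\psi_{P_1})\le g(\ell_{P_1}-1)\le g(\ell_P-1)\le g(\phi_P)+1640\,g(b_P)\le g(\psi_P)+1650\,g(b_P).$$

Apply Lemma 8 with $\nu$ proportional to $\gamma(\cdot)$, $\zeta=\varepsilon/(4950H)$ and $\delta'=\delta/T$. The map $P\mapsto g(b_P)$ is convex, so its maximum over $U$ is attained in $\mathcal V$. We obtain $P_2$ such that

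$$1650\,g(b_P)\le1650\kappa\,g(b_{P_2})+\varepsilon\quad\text{for all }P\in U.$$

Return $\psi'=\psi_{P_1}-1650\kappa\,b_{P_2}$. This tilt is safe for $P_1$ and bounded by $B=4+1650\kappa$. It satisfies $g(\psi')\le g(\psi_P)+\varepsilon$ for all $P\in U$.

**The guarantee.** With probability at least $1-\delta$, the probing succeeds in every round, and Lemma 5 applies to every $P\in U$. Each returned tilt satisfies

$$-\widehat P\psi'\le20b_{P_1}+1650\kappa\,b_{P_2}.$$

For $P\in U$ we also have $\mathbb E^{\pi,P^\circ}\sum_hb_P(x_h)\le4\sup_{P'\in U}D^\pi_{P^\circ}(P')$. Lemma 3(b) now gives the theorem with $M=O(\kappa)$. ∎

### E.3 Proof of Corollary 2

On the event of Lemma 7, the version space $U$ contains $P^\star$. Every $P\in U$ has $\mathcal E(P)\le\beta$, and hence $D^{\pi^*}_{P^\star}(P)\le C^{\pi^*}\beta/K$. This bounds $\rho^2(\pi^*)$. Apply Theorem 2(b), and bound $\min_{P\in U}V_P^{\pi^*}$ from below by Lemma 1. ∎

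### E.4 Proof of Proposition 1

We reduce from MAX-CUT, which is NP-hard to approximate within any factor above $16/17$ (Håstad, 2001). For each edge $e$ of a graph, give its two endpoints opposite signs $\omega_{ev}\in\{\pm1\}$. Actions are signs. The model indexed by $\iota\in\{\pm1\}$ behaves as follows.

1. From $s_0$, move to a uniformly random edge $e$.
2. After action $a$, move to a state $(v,\sigma)$. Here $v$ is a uniform endpoint of $e$, and $\sigma\in\{\pm1\}$ has mean $\iota\theta a\omega_{ev}$.
3. After action $b$, move to a goal with probability $(1+\iota\theta\sigma b)/2$, and otherwise to a zero-reward sink.
4. The goal pays 1 and leads to the sink.

The models differ at two steps, each with squared Hellinger distance $1-\sqrt{1-\theta^2}\le\theta^2$. So $\rho^2(\pi)\le2\theta^2$.

For a Markov policy, write the mean action at $e$ as $a_e$ and the mean action at $(v,\sigma)$ as $b_v+\sigma c_v$. Then $|a_e|,|b_v|\le1$, and

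$$V_\iota=\tfrac12+\tfrac{\theta^2}2\,\mathbb E[a_e\omega_{ev}b_v]+\tfrac{\iota\theta}2\,\mathbb E[c_v].$$

The worst-case value is therefore at most $\frac12+\frac{\theta^2}2f(b)$, where $f(b)=\mathbb E_{e=\{u,v\}}|b_u-b_v|/2$. Equality is attained by taking $c=0$ and the best $a$.

The function $f$ is convex, and on sign vectors it equals the fraction of edges cut. So $b$ can be rounded to signs, one coordinate at a time, without decreasing $f$. A policy within $\theta^2/70$ of the optimum thus yields a cut whose edge fraction is within $1/35$ of the maximum. The maximum fraction is at least $1/2$, so the approximation factor is at least $33/35>16/17$. ∎

## F Detailed Proof for the Hybrid Setting

*Proof of Theorem 3.* Let $d_t(P)$ be the squared Hellinger distance between the trajectory laws of the round-$t$ policy under $P$ and under $P^\star$. Apply the argument of Lemma 7 conditionally on the past, treating each trajectory as one observation. With probability at least $1-\delta$, for all $t\le T$ and $P\in\mathcal P$,

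$$2m\,d_t(P)\le\mathcal L_t(P^\star)-\mathcal L_t(P)+\beta'.$$

Work also on (6) and the event of Lemma 7. Multiply the last inequality by $\beta/\beta'$, add the inequality of Lemma 7, and use the optimality of $P_t$. This gives

$$\mathcal E(P_t)+(\beta/\beta')\,m\,d_t(P_t)\le\beta.$$

Hence $\mathcal E(P_t)\le\beta$ in every round, so the final ensemble satisfies (9). Also $d_t(P_t)\le\varepsilon^2/2$.

In the last round, Lemma 5 applies to $P_t$ with $v=\psi'$. Total variation distance is at most $\sqrt{2d_t(P_t)}\le\varepsilon$, so $V^{\hat\pi}\ge V_{P_t}^{\hat\pi}-\varepsilon$. Therefore (8) holds with $11\varepsilon$ in place of $10\varepsilon$, and the final calculation of Appendix D completes the proof. ∎
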